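\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\icv}{\le_{\rm icv}}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Comparison of EDF loss ratios\\ under different deadline distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a firm real time system, the loss ratio of the earliest deadline first (EDF) policy depends on the whole distribution of the relative deadline. Kargahi and Movaghar conjectured that in the $M/M/1$ queue it is smallest, for a given mean deadline, when the deadline is deterministic. We prove a stronger statement. With Poisson arrivals, exponential service requirements and preemptive EDF on any finite number of processors, of equal or unequal speeds, the loss ratio is strictly decreasing in the increasing concave order of the deadline distribution. Thus every increase in variability at a fixed mean increases the loss, at every load. The non-strict ordering also holds for the lost work in the $M/G/1$ queue, and for non-preemptive $M/G/1$ and $M/M/c$ queues with deadlines till the beginning of service. Among renewal processes, only the Poisson process gives the ordering at all service rates. We also disprove two related conjectures of Das, Jenkins and Sengupta. Under EDF with early discarding, in a slightly overloaded $M/M/1$ queue, random deadlines can beat every deterministic deadline by an arbitrarily large factor. Under exact admission control, with bursty renewal arrivals, EDF can lose more jobs than first come first served.
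\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{job} in a firm real time system is lost if it has not been served by its deadline. Deadlines are often a matter of design, as with the timeouts of a server or the lead times quoted to customers. When they are not, their mean is usually better known than their distribution. In both situations one wants to know how the shape of the deadline distribution affects the loss ratio, that is, the long run fraction of jobs that are lost.

We consider queues with an unlimited buffer and renewal arrivals of rate $\lambda$. The service requirements are independent and identically distributed, and so are the relative deadlines. The two sequences are independent of each other and of the arrivals. The relative deadline has a distribution $G$ on $[0,\infty)$, always with finite mean. Unless stated otherwise, a deadline applies to the end of service, and a job can be preempted and resumed at no cost.

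For the first come first served (\textit{FCFS}) policy with Poisson arrivals and exponential service, the question can be answered from explicit formulas. Barrer \cite{barrer} computed the loss ratio for deterministic deadlines. Movaghar \cite{movaghar} showed that these minimize the single server loss ratio for a given mean deadline. Mandelbaum and Zeltyn \cite{mz} obtained the corresponding result for many servers and deadlines till the beginning of service. Monotonicity under stochastically longer deadlines was studied by Bhattacharya and Ephremides \cite{be}.

The policy of greater interest is earliest deadline first (\textit{EDF}), because of its optimality properties \cite{ptw,tp}. Here the effect of variability is less evident. Unequal deadlines create urgent jobs, but they also let the scheduler postpone the others, whereas equal deadlines reduce \textit{EDF} to \textit{FCFS}. Work on the \textit{EDF} loss ratio has relied largely on approximations \cite{km}, fluid limits \cite{abk} and heavy traffic limits. In particular, Kruk, Lehoczky, Ramanan and Shreve \cite{klrs} found that in heavy traffic the lost work depends on $G$ only through its mean, so their limit does not distinguish the distributions that we wish to compare. The convex comparisons of Moyal \cite{moyal} concern different policies under the same deadlines. In the paper that introduced their approximation, Kargahi and Movaghar \cite{km} conjectured that deterministic deadlines are best for \textit{EDF} as well. We take the statement of this conjecture from \cite{djs}.

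When service times are known on arrival, either policy can be supplemented by a feasibility test. Exact admission control (\textit{EAC}) admits a job if and only if it and all previously admitted jobs can finish on time under the policy in use. The early discarding technique (\textit{EDT}) admits every job, but removes it if, at a moment when it obtains or regains the processor, its remaining service time exceeds the time to its deadline. Das, Jenkins and Sengupta \cite{djs} compared the resulting policies and left three relations as conjectures, each supported by simulation. In their numbering, these are as follows.
\begin{enumerate}
\item In the $G/M/1$ queue, \textit{EDF-EAC} has no larger loss ratio than \textit{FCFS-EAC}.
\item In the $M/M/1$ queue with a given mean deadline, the deterministic deadline minimizes the loss ratio of \textit{EDF}. This is the conjecture of Kargahi and Movaghar.
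\item The same is true of \textit{EDF-EDT}.
\end{enumerate}
They subsequently gave an exact analysis of \textit{FCFS-EAC} \cite{djsq} and an approximation for \textit{EDF-EDT} \cite{djsi}.

In this article we decide all three conjectures. The second is true, and is a special case of our main result. With Poisson arrivals and exponential service, on any finite number of processors, a more variable deadline distribution with the same mean always gives a larger \textit{EDF} loss ratio. We obtain similar orderings in some models with general service times, and show that the Poisson assumption cannot be replaced by any other renewal assumption. The first and third conjectures are false. Our example against the first has non-Poisson arrivals, as its statement allows.

The main proof uses no formula for the loss ratio. We add one job to the system and show that a given extension of its deadline is worth less if the job arrived earlier. After averaging over the arrival time, the value of the added job becomes a concave function of its relative deadline. For Poisson arrivals, this function determines the effect of changing $G$. The interpolation in the last step is a standard perturbation formula for Poisson processes \cite[Ch.~19]{lp}. The averaging step resembles the usual proof that the block entropy of a stationary process is concave in the block length.

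Section~\ref{dom} contains the dominance relations between deadline distributions. Section~\ref{det} treats deterministic deadlines, with and without early discarding, and Section~\ref{eac} treats admission control. Section~\ref{concl} lists some remaining questions. All proofs are in the appendices.

\section{Dominances among deadline distributions}\label{dom}

As in \cite{djs}, we write $\alpha_{sp}^{G}$ for the loss ratio of the policy $sp$ when the relative deadline has distribution $G$. The increasing concave order $G_0\icv G_1$ means that
\[
\int h\,dG_0\le\int h\,dG_1
\]
for every nondecreasing concave function $h$ on $[0,\infty)$. When the means are equal, this says that $G_0$ is more variable than $G_1$ in the convex order \cite{ss}.

Consider $c$ processors with speeds $\mu_1\ge\cdots\ge\mu_c>0$, and exponential service requirements of mean one. At each instant, \textit{EDF} runs the job with the $k$th earliest absolute deadline on the $k$th processor, for $k\le c$. Migration is free. The case $c=1$ is the $M/M/1/G$ queue of \cite{djs}, and equal speeds give the $M/M/c/G$ queue. Our main result is the following.

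\head{Proposition 1.}
Suppose that arrivals are Poisson and service requirements are exponential. For all $\lambda$, $c$ and $\mu_1\ge\cdots\ge\mu_c>0$,
\[
G_0\icv G_1\quad\Longrightarrow\quad \alpha_{EDF}^{G_1}\le\alpha_{EDF}^{G_0},
\]
and the inequality is strict unless $G_0=G_1$.

\bigskip
There is no restriction on the load. For example, among gamma deadlines with a given mean, the loss ratio strictly decreases as the shape parameter increases.

The conclusion cannot hold for all service time distributions. If every job needs two units of time, the deterministic deadline $1$ loses all jobs, while an exponential deadline of mean $1$ does not. The ordering does survive for the performance measure of \cite{klrs}, the long run fraction of the offered \emph{work} that is left undone. We denote it by $\gamma_{EDF}^{G}$.

\head{Proposition 2.}
Consider one processor under preemptive \textit{EDF}, with Poisson arrivals and positive service times having any distribution of finite mean. If $G_0\icv G_1$, then $\gamma_{EDF}^{G_1}\le\gamma_{EDF}^{G_0}$.

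\bigskip
In models of call centres and packet transmission, it is common to require only that service \emph{begin} by the deadline \cite{ptw,mz}. Let \textit{NP-EDF} denote the following policy for that model. An arriving job starts at once if a server is free. A server that becomes free takes the waiting job with the earliest deadline. Service is never interrupted.

\head{Proposition 3.}
Consider Poisson arrivals, $c$ identical servers and deadlines till the beginning of service. Suppose either that the service times are exponential, or that $c=1$ and they are positive with finite mean. If $G_0\icv G_1$, then $\alpha_{NP\text{-}EDF}^{G_1}\le\alpha_{NP\text{-}EDF}^{G_0}$.

\bigskip
All three propositions assume Poisson arrivals. The ordering in Proposition~1 in fact characterizes them.

\head{Proposition 4.}
Fix a renewal arrival process with positive inter-arrival times of finite mean, and consider one processor with exponential service of rate $\mu$. The following are equivalent.
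\begin{itemize}
\item[(a)] For every $\mu>0$ and every pair $G_0\icv G_1$ with equal means, $\alpha_{EDF}^{G_1}\le\alpha_{EDF}^{G_0}$.
\item[(b)] The arrival process is Poisson.
\end{itemize}

\section{Deterministic deadline}\label{det}

Let $Det(m)$ be the distribution degenerate at $m$. By Jensen's inequality, $G\icv Det(m)$ whenever $G$ has mean $m$. The deterministic deadline is therefore optimal, for a given mean, in each of the models of Propositions 1--3. In the model of Proposition~1 it is the only optimum. The case $c=1$ proves the conjecture of Kargahi and Movaghar, and gives explicit bounds. Put
\[
A(\rho,z)=\frac{1-\rho}{e^{(1-\rho)z}-\rho}\quad(\rho\ne1),\qquad A(1,z)=\frac1{1+z}.
\]

\head{Proposition 5.}
In an $M/M/1/G$ queue with service rate $\mu$, load $\rho=\lambda/\mu$ and mean deadline $m>0$,
\[
\alpha_{EDF}^{G}\ \ge\ \alpha_{EDF}^{Det(m)}=A(\rho,\mu m),
\]
with equality only for $G=Det(m)$. If $G$ is supported on $[0,B]$ and $p=m/B$, then also
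\[
\alpha_{EDF}^{G}\ \le\ 1-p+p\,A(p\rho,\mu B),
\]
with equality if and only if $G$ is supported on $\{0,B\}$.

\bigskip
Towsley and Panwar \cite{tp} showed that, in the $G/M/1/G$ queue with deadlines till the end of service, no service time independent policy has a smaller loss ratio than \textit{EDF}; see \cite[Proposition~1]{djs}. Hence $A(\rho,\mu m)$ is the minimum of the $M/M/1/G$ loss ratio over all such policies and all deadline distributions of mean $m$ taken together. This contains the result for \textit{FCFS} quoted as Proposition~9 in \cite{djs}.

The next two examples show that the optimality of the deterministic deadline can be destroyed by changing either the arrival process or the policy.

\head{Counter-example 1.}
Let $G$ be any non-degenerate distribution on $[0,B]$, with mean $m$. Consider one processor with exponential service of rate $\mu$, and inter-arrival times equal to $\varepsilon$ or $2B$ with equal probabilities. If $\varepsilon$ is small enough, then $\alpha_{EDF}^{G}<\alpha_{EDF}^{Det(m)}$ for all sufficiently small $\mu$.

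\head{Counter-example 2.}
Fix $d\ge2$, and consider the $M/M/1$ queue with $\mu=1$ and $\lambda=1+e^{-d}$. Let $G_B$ give probability $1/(\lambda d)$ to the deadline $d$, and the remaining probability to a deadline $B>d$. Then
\begin{equation}\label{edt}
\inf_{m>0}\ \alpha_{EDF\text{-}EDT}^{Det(m)}\ \ge\ \frac{e^{-d-1}}{\lambda},
\qquad
\limsup_{B\to\infty}\ \alpha_{EDF\text{-}EDT}^{G_B}\ \le\ \frac{e^{1-d}}{\lambda d}.
\end{equation}

\bigskip
The ratio of the two bounds is $d/e^2$. For $d=8$ and large $B$, the distribution $G_B$ therefore does better than every deterministic deadline, including the one with the same mean. This disproves Conjecture~3 of \cite{djs}. Since $d$ is arbitrary, that conjecture does not hold even up to a constant factor.

The reason is that early discarding turns a short deadline into a limit on job size. The small excess load is then removed by dropping a few very long jobs. The loss ratios involved are very small, and the example lies far from the moderate mean deadlines simulated in \cite{djs}.

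\section{Exact admission control}\label{eac}

For a given set of unfinished jobs, \textit{EDF} can accommodate any new job that \textit{FCFS} can. This need not be an advantage, since a job that barely fits may take the room of several later ones.

\head{Counter-example 3.}
Consider one processor with exponential service of rate $1$. Let the inter-arrival time be $2\varepsilon$ with probability $q$, and $2$ with probability $1-q$. Let $G$ give equal probabilities to the deadlines $1$ and $1+3\varepsilon$. If $q<1$ is close enough to $1$, then for all sufficiently small $\varepsilon>0$,
\[
\alpha_{EDF\text{-}EAC}^{G}>\alpha_{FCFS\text{-}EAC}^{G}.
\]

\bigskip
This disproves Conjecture~1 of \cite{djs}. It does not decide the special case of Poisson arrivals, which is the case simulated there.

\section{Concluding Remarks}\label{concl}

Table~\ref{tab} summarizes the status of the three conjectures.

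\begin{table}[h]
\centering
\caption{The conjectures of \cite{djs}}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{clll}
\hline
No. & Queue & Conjectured relation & Outcome\\
\hline
1 & $G/M/1/G$ & $\alpha_{EDF\text{-}EAC}^{G}\le\alpha_{FCFS\text{-}EAC}^{G}$ & False (Counter-example 3)\\
2 & $M/M/1/G$ & $\alpha_{EDF}^{Det(m)}\le\alpha_{EDF}^{G}$ & True, also on several processors (Proposition 1)\\
3 & $M/M/1/G$ & $\alpha_{EDF\text{-}EDT}^{Det(m)}\le\alpha_{EDF\text{-}EDT}^{G}$ & False, by an unbounded factor (Counter-example 2)\\
\hline
\end{tabular}
\end{table}

In the models of Propositions 1--3, a designer who assigns deadlines independently of job sizes and of the state of the queue, subject to a given mean, should give every job the same deadline. For the same reason, an analysis that replaces random deadlines by their mean can only underestimate the loss. Counter-example~2 shows that neither conclusion carries over to early discarding.

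We leave three questions open. The first is whether Conjecture~1 of \cite{djs} holds for Poisson arrivals. The second is whether Proposition~3 extends to several servers with general service times. The third is whether the deterministic deadline remains optimal for arrivals that are more regular than Poisson, even though the full ordering fails for them by Proposition~4.

\appendices
\section{Proofs of propositions}

A job that arrives at time $a$ and has absolute deadline $b$ is said to have the \emph{window} $[a,b]$. If $\omega$ is a finite family of windows, $\omega+[a,b]$ is that family with one more job. Let $\Phi_T^G$ be the family of windows generated by Poisson arrivals in $[0,T]$ and the deadline distribution $G$.

In Propositions 1--3, a job stays at most for its relative deadline, plus its service time in the non-preemptive model. Comparison with an infinite server queue shows that the systems regenerate, with finite mean cycle length. The long run ratios therefore exist. They may be computed by starting empty, stopping the arrivals at time $T$ and letting $T\to\infty$, because the expected number of windows containing $T$ is bounded in $T$.

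The first lemma is common to the three proofs.

\head{Lemma 1.}
Let $F_T$, $T>0$, be measurable functions of finite families of windows, with $0\le F_T(\omega)\le C|\omega|$. Put $G_s=(1-s)G_0+sG_1$ and
\[
H_{s,T}(a,b)=\E\big[F_T(\Phi_T^{G_s}+[a,b])-F_T(\Phi_T^{G_s})\big],\qquad 0\le a\le T,\quad b\ge a .
\]
Suppose that for all $s\in[0,1]$ and $T$, the function $H=H_{s,T}$ takes values in $[0,C]$, is nondecreasing in $b$, and satisfies
\begin{equation}\label{monge}
H(a,b')-H(a,b)\ \le\ H(a',b')-H(a',b)\qquad(a\le a'\le b\le b',\ \ a'\le T).
\end{equation}
Suppose also that $\theta_i=\lim_{T\to\infty}\E F_T(\Phi_T^{G_i})/(\lambda T)$ exists for $i=0,1$. Then there is a bounded, nondecreasing and concave function $h$ such that
\begin{equation}\label{rep}
\theta_1-\theta_0=\int h\,dG_1-\int h\,dG_0 .
\end{equation}
In particular, $G_0\icv G_1$ implies $\theta_0\le\theta_1$.

\head{Proof.}
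Let $N$ be the number of arrivals in $[0,T]$. Given $N=n$, the windows are independent, with uniform arrival times and lengths distributed as $G_s$. The conditional mean of $F_T$ is thus a polynomial in $s$, whose derivative is a sum of $n$ equal terms and is at most $2Cn^2$ in absolute value. We may differentiate the series over $n$ term by term. Using $n\Prob(N=n)=\lambda T\,\Prob(N=n-1)$ and the fact that $G_1-G_0$ has total mass zero, we get
\[
\frac{d}{ds}\,\E F_T(\Phi_T^{G_s})=\lambda\int_0^T\!\!\int H_{s,T}(a,a+x)\,(G_1-G_0)(dx)\,da .
\]
Hence
\begin{equation}\label{interp}
\frac{\E F_T(\Phi_T^{G_1})-\E F_T(\Phi_T^{G_0})}{\lambda T}=\int h_T\,d(G_1-G_0),
\qquad
h_T(x)=\frac1T\int_0^1\!\!\int_0^T H_{s,T}(a,a+x)\,da\,ds .
\end{equation}

Fix $x,u,v\ge0$ and $T>u$. Apply (\ref{monge}) with $a'=a+u$, $b=a'+x$ and $b'=b+v$, and integrate over $a\in[0,T-u]$ and $s\in[0,1]$. Each side of (\ref{monge}) lies in $[0,C]$, so
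\begin{equation}\label{conc}
h_T(x+u+v)-h_T(x+u)\ \le\ h_T(x+v)-h_T(x)+Cu/T .
\end{equation}
The functions $h_T$ are nondecreasing, with values in $[0,C]$. By Helly's selection theorem, they converge at every point to a nondecreasing function $h$ along some sequence $T\to\infty$. Taking $u=v$ in (\ref{conc}) shows that $h$ is midpoint concave. Being nondecreasing, it is concave. Bounded convergence in (\ref{interp}) gives (\ref{rep}). \done

\bigskip
The next two lemmas concern the model of Proposition~1, with the windows held fixed. By lack of memory, the multiset $S$ of absolute deadlines of the jobs present is a Markov process. Its law does not depend on how ties between deadlines are broken.

We write $S+x$ and $S-x$ for the addition and removal of one element, with the conventions $S+\infty=S-\infty=S$. Put $\Delta_xf(S)=f(S+x)-f(S)$. Call a function $f$ \emph{regular} if, for every $S$,
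\begin{align}
&0\le\Delta_yf(S)\le\Delta_xf(S)\le1 &&\text{whenever } x\le y\le\infty,\label{r1}\\
&\Delta_xf(S)\le\Delta_xf(S+y) &&\text{for all } x,y.\label{r2}
\end{align}
Given a finite family $\omega$, let $L_t(S)$ be the expected number of losses after time $t$, when the jobs present at $t$ have deadlines $S\subset(t,\infty)$ and the jobs of $\omega$ with arrival times after $t$ are still to come. We show that $L_t$ is regular by following it backwards through each type of event, in the manner of \cite{koole}.

\head{Lemma 2.}
The function $L_t$ is regular.

\head{Proof.}
Any one instance of (\ref{r1}) or (\ref{r2}) involves finitely many deadlines. We may therefore restrict all deadlines to a finite set, and argue backwards over the points of this set and the arrival times. After the last of these epochs the loss function is zero, which is regular.

An arrival with deadline $z$ replaces $f(S)$ by $f(S+z)$, or by $f(S)+1$ if its window has length zero. This preserves regularity. At a deadline epoch $z$, the new function is the number of copies of $z$ in $S$, plus $f$ of the rest of $S$. Here $z$ is the smallest possible deadline, $\Delta_z$ is identically $1$, and the other differences are those of $f$. So regularity is again preserved.

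It remains to treat service between consecutive epochs. Let $s_1\le s_2\le\cdots$ be the elements of $S$, with $s_j=\infty$ for $j>|S|$ and $s_0=-\infty$. The state moves to $S-s_j$ at rate $\mu_j$. Put $\bar\mu=\sum_j\mu_j$, $\mu_{c+1}=0$ and
\[
R_kf(S)=\frac1k\sum_{j=1}^kf(S-s_j),\qquad
P=\sum_{k=1}^c\frac{k(\mu_k-\mu_{k+1})}{\bar\mu}\,R_k .
\]
The weights in $P$ are nonnegative and sum to one, and $Pf(S)=\sum_j(\mu_j/\bar\mu)f(S-s_j)$. Service for a time $u$ replaces $f$ by $\sum_n e^{-\bar\mu u}(\bar\mu u)^nP^nf/n!$. Mixtures of regular functions are regular, so it suffices to show that $R_k$ preserves regularity.

By considering $x\ge s_k$ and $x<s_k$ separately, one obtains
\begin{equation}\label{ident}
k\,\Delta_xR_kf(S)=\sum_{j<k}\Delta_xf(S-s_j)+\Delta_{\max(x,s_k)}f(S-s_k).
\end{equation}
This gives (\ref{r1}) for $R_kf$. Inequality (\ref{r2}) is symmetric in $x$ and $y$, so we may assume $x\le y$. We compare the right side of (\ref{ident}) at $S+y$ with its value at $S$.

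{\sc Case 1:} $y\ge s_k$. The $k$ smallest elements are unchanged, and by (\ref{r2}) no term decreases.

{\sc Case 2:} $s_{k-1}\le y<s_k$. The terms with $j<k$ do not decrease, by (\ref{r2}). The last term at $S+y$ is $\Delta_yf(S)$. By (\ref{r1}) and then (\ref{r2}),
\[
\Delta_yf(S)\ge\Delta_{s_k}f(S)\ge\Delta_{s_k}f(S-s_k),
\]
and the right side is the last term at $S$.

{\sc Case 3:} $y<s_{k-1}$. The $k-1$ smallest elements of $S+y$ are $s_1,\dots,s_{k-2}$ and $y$, and the $k$th is $s_{k-1}$. The terms for $s_1,\dots,s_{k-2}$ do not decrease. The term for $y$ is $\Delta_xf(S)$, which is at least the term $\Delta_xf(S-s_{k-1})$ that it replaces. For the last term,
\[
\Delta_{s_{k-1}}f(S+y-s_{k-1})\ \ge\ f(S)-f(S-s_{k-1})\ \ge\ f(S)-f(S-s_k)\ =\ \Delta_{s_k}f(S-s_k).
\]
The first inequality is (\ref{r2}), and the second is (\ref{r1}) at the multiset $S-s_{k-1}-s_k$.

Thus $R_kf$ satisfies (\ref{r2}) in every case. \done

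\head{Lemma 3.}
Let $F(\omega)$ be the expected number of jobs of $\omega$ completed under \textit{EDF}, and put $g(a,b)=F(\omega+[a,b])-F(\omega)$. For every finite $\omega$, the function $g$ takes values in $[0,1]$, is nondecreasing in $b$, and satisfies (\ref{monge}).

\head{Proof.}
We have $g(a,a)=0$. For $b>a$ we have $g(a,b)=1-\E\,\Delta_bL_a(S)$, where $S$ is the state just after time $a$ in the system without the added job. The first two claims follow from (\ref{r1}).

Both sides of (\ref{monge}) are additive over subdivisions of $[b,b']$. We may therefore assume that $b<b'$ and that no job of $\omega$ has its deadline in $(b,b')$. Call the added job $J$. Rank the jobs of $\omega$ by deadline, and insert $J$ after those with deadlines at most $b$. This one ranking is an \textit{EDF} order whether $J$ has deadline $b$ or $b'$. Use it, together with the same service requirements, in all four systems that appear in (\ref{monge}).

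For $u\in\{a,a'\}$, the systems in which $J$ has the windows $[u,b]$ and $[u,b']$ agree until time $b$. Call their common evolution on $[0,b]$ system $u$. Let $E_u$ be the event that $J$ is unfinished at time $b$ in system $u$, and let $S_u$ be the multiset of deadlines of the other jobs present just after $b$. On $E_u$, the expected further loss is $1+L_b(S_u)$ if $J$ has deadline $b$, and $L_b(S_u+b')$ if it has deadline $b'$. Off $E_u$, its deadline is irrelevant. Hence
\begin{equation}\label{ext}
g(u,b')-g(u,b)=\E\big[\one_{E_u}\,\big(1-\Delta_{b'}L_b(S_u)\big)\big].
\end{equation}

The speed available to a job at any time is determined by the number of jobs of higher priority then present, and does not increase with that number. Jobs of higher priority than $J$ behave identically in systems $a$ and $a'$. Since $J$ arrives earlier in system $a$, it follows that $E_a\subset E_{a'}$.

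We claim that on $E_a$, at every time up to $b$, each job present in system $a'$ is also present in system $a$. This is clear for $J$ and the jobs of higher priority. For the others we use induction down the ranking, as in the predictability argument of \cite{hl}. If the claim holds for all jobs ahead of a given job, then the speed available to that job is never greater in system $a$ than in system $a'$. Its window and requirement are the same in both, so it cannot leave system $a$ first. This proves the claim.

Thus $S_{a'}\subset S_a$ on $E_a$. On that event, Lemma~2 gives
\[
1-\Delta_{b'}L_b(S_a)\le1-\Delta_{b'}L_b(S_{a'}).
\]
The right side is nonnegative everywhere and $E_a\subset E_{a'}$. So (\ref{ext}) yields (\ref{monge}). \done

\head{Proof of Proposition 1.}
Take $F_T=F$ in Lemma~1, so that $\theta_i=1-\alpha_{EDF}^{G_i}$. The hypotheses follow, with $C=1$, by averaging Lemma~3 over $\omega=\Phi_T^{G_s}$. This proves the non-strict inequality.

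For strictness, let $m$ be the larger of the two mean deadlines. With probability at least $e^{-\lambda(m+b'-a)}$, no window of $\Phi_T^{G_s}$ meets $[a,b']$. In that event the added job is alone, and a window of length $x$ inside $[a,b']$ has value $1-e^{-\mu_1x}$. For every other $\omega$, the difference between the two sides of (\ref{monge}) is still nonnegative, by Lemma~3. Keeping this contribution in the derivation of (\ref{conc}) and passing to the limit gives
\[
[h(x+v)-h(x)]-[h(x+u+v)-h(x+u)]\ \ge\ e^{-\lambda(m+x+u+v)}\,e^{-\mu_1x}(1-e^{-\mu_1u})(1-e^{-\mu_1v}).
\]
So $h$ is strictly concave. Being nondecreasing on $[0,\infty)$, it is also strictly increasing.

By the coupling characterization of the increasing concave order \cite[Sec.~4.A]{ss}, there are random variables $D_0\sim G_0$ and $D_1\sim G_1$ with $\E[D_0\mid D_1]\le D_1$. Then
\[
\E h(D_0)\le\E h\big(\E[D_0\mid D_1]\big)\le\E h(D_1).
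\]
Equality throughout forces $D_0=\E[D_0\mid D_1]=D_1$ almost surely. In view of (\ref{rep}), the loss ratios can be equal only if $G_0=G_1$. \done

\head{Proof of Proposition 2.}
Take the speed to be one. Fix finitely many windows $W_j=[a_j,b_j]$ and service times $X_j$, and let $\Lambda$ be the work that \textit{EDF} leaves undone. For a finite union $V$ of compact intervals, possibly empty, with total length $|V|$, put
\[
\psi(V)=\sum_{j:\,W_j\subset V}X_j-|V| .
\]
We first show that $\Lambda=\max_V\psi(V)$. This is a form of the classical interval feasibility condition \cite{horn} and of the optimality of \textit{EDF} for lost work \cite{klrs}.

The jobs with windows in $V$ receive at most $|V|$ units of service, so $\Lambda\ge\psi(V)$. Conversely, for each unfinished job $j$, let $[u_j,b_j]$ be the longest interval ending at $b_j$ during which the processor is continuously serving $j$ or jobs of higher priority. It contains $W_j$. Every job served in it has deadline at most $b_j$ and, by maximality, arrival time at least $u_j$. Let $V$ be the union of these intervals. The jobs with windows in $V$ receive exactly $|V|$ units of service, and they include every unfinished job. Hence $\psi(V)=\Lambda$.

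For an interval $I$, define
\[
r(I)=\Lambda-\max_{V\supset I}\psi(V).
\]
This is nonnegative and nondecreasing in $I$. Adding a job with window $I$ and service time $x$ changes the undone work to $\max\{\Lambda,\ \Lambda+x-r(I)\}$. It therefore increases the work done by $\min\{x,r(I)\}$.

It is immediate from the definition that $\psi(V\cup V')+\psi(V\cap V')\ge\psi(V)+\psi(V')$. Let $a\le a'\le b\le b'$, and apply this to maximizing sets $V\supset[a,b]$ and $V'\supset[a',b']$. We obtain
\[
r([a,b'])+r([a',b])\le r([a,b])+r([a',b']).
\]
Since $r([a',b])$ is the smallest of these four numbers, the inequality persists when the nondecreasing concave function $\min\{x,\cdot\}$ is applied to each of them. Average over all service times and over the other windows. The hypotheses of Lemma~1 then hold with $F_T$ the expected work done and $C$ the mean service time. As $\theta_i=C(1-\gamma_{EDF}^{G_i})$, the result follows. \done

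\head{Proof of Proposition 3.}
Let $F_T$ be the expected number of services that start in $[0,T]$, so that $\theta_i=1-\alpha_{NP\text{-}EDF}^{G_i}$. We compare the system fed by $\Phi_T^{G_s}$, called the original system, with the one that also receives a job with window $[a,b]$. Almost surely no arrival or completion occurs at the fixed time $a$, and no two arrivals or completions coincide.

In the original system, let $\tau(a)$ be the first time at or after $a$ at which some server is idle. Let $t_1<\dots<t_n$ be the times in $(a,\tau(a))$ at which services start, and let $b_1,\dots,b_n$ be the deadlines of the jobs then started. Put $t_{n+1}=\tau(a)$ and
\[
\sigma(a)=\max\big\{t_i:\ 1\le i\le n+1,\ \ t_i>b_j\text{ for all }j<i\big\}.
\]

Assign service times in the order in which services start, using the same sequence in both systems. Until $\tau(a)$, the servers behave identically in the two systems, and the waiting lines differ by at most one extra deadline $y$. Initially $y=b$. If the extra deadline has not expired before $t_i$, the enlarged system starts a job with deadline $\min(y,b_i)$, and the extra deadline becomes $\max(y,b_i)$. Once it expires, the systems coincide. It therefore survives until $\tau(a)$ exactly when $\max(b,b_1,\dots,b_{i-1})\ge t_i$ for all $i\le n+1$, that is, when $b\ge\sigma(a)$. In that case the enlarged system starts one additional service at $\tau(a)$, and neither system has a job waiting.

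Let $\beta(a)$ be the conditional expected increase in the number of starts in $[0,T]$ caused by such an additional service, given the history up to $\tau(a)$. It depends only on $\tau(a)$ and the number of servers then busy, and it vanishes if $\tau(a)>T$. We have shown that
\begin{equation}\label{np}
H_{s,T}(a,b)=\E\big[\beta(a)\,\one\{\sigma(a)\le b\}\big].
\end{equation}

We next check that $0\le\beta(a)\le C$ for a constant $C$. With exponential service, use common arrivals, and common completion clocks for the servers that are busy in both systems. The enlarged system then always has the state of the original one plus at most one extra job. It leads by one start while the extra job is in service, and by none while the extra job is waiting. The lead does not change when the extra job leaves. So $0\le\beta(a)\le1$.

For $c=1$, let $w(u)$ be the expected number of starts in $[0,u]$ when a service starts at time $0$ with no job waiting, and put $w(u)=0$ for $u<0$. This function is nondecreasing. An idle server starts its next service after an exponential time $Y$ of rate $\lambda$, so
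\[
\beta(a)=w(u)-\E\,w(u-Y)\ge0,\qquad\text{where } u=T-\tau(a).
\]
Successive starts are separated by at least a service time. If $X_1,X_2,\dots$ are independent service times, it follows that
\[
\beta(a)\le\sum_{k\ge0}\Prob(X_1+\dots+X_k\le Y)=\frac1{1-\E e^{-\lambda X_1}} .
\]

By (\ref{np}), $H_{s,T}$ is nonnegative, uniformly bounded and nondecreasing in $b$. To prove (\ref{monge}), suppose that $a\le a'\le b<\sigma(a)\le b'$, and write $\sigma(a)=t_i$. Then $a'<\tau(a)$, so $\tau(a')=\tau(a)$ and $\beta(a')=\beta(a)$. Passing from $a$ to $a'$ removes only some of $t_1,\dots,t_{i-1}$, so $t_i$ still belongs to the set that defines $\sigma$. For $k>i$ there is $j<k$ with $b_j\ge t_k$. This $j$ is at least $i$, because $b_1,\dots,b_{i-1}<t_i$, so $t_k$ is still excluded. Hence $\sigma(a')=\sigma(a)$, and therefore
\[
\beta(a)\,\one\{b<\sigma(a)\le b'\}\le\beta(a')\,\one\{b<\sigma(a')\le b'\}.
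\]
Taking expectations gives (\ref{monge}), and Lemma~1 applies. \done

\head{Proof of Proposition 4.}
Proposition~1 shows that (b) implies (a). For the converse, let $G$ be supported on $[0,B]$, and let $\pi(G)$ be the long run fraction of time covered by at least one window. The completion rate $\lambda(1-\alpha_{EDF}^G)$ is $\mu$ times the fraction of time for which the processor is busy. Busy time is covered. Covered idle time lies in the windows of completed jobs, and so makes up a fraction at most $\mu B$. Hence
\begin{equation}\label{cover}
\lim_{\mu\to0}\ \frac{\lambda}{\mu}\,\big(1-\alpha_{EDF}^G\big)=\pi(G).
\end{equation}
Thus (a) implies $\pi(G_0)\le\pi(G_1)$ for all boundedly supported $G_0\icv G_1$ with equal means.

Let $(T_k)_{k\in\mathbb Z}$ be the two-sided renewal sequence with $T_0=0$, and define
\[
\kappa(x,z)=\sum_{k\ne0}\E\,\big|[0,x]\cap[T_k,T_k+z]\big| .
\]
This is symmetric in $x$ and $z$, because $T_{-k}$ has the law of $-T_k$. Take $G=(1-\varepsilon)Det(0)+\varepsilon Q$, with $Q$ of bounded support. Under stationary arrivals, let $N$ be the number of windows covering a fixed time, so that $\pi(G)=\Prob(N\ge1)$. Then
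\[
\E N=\lambda\varepsilon\int x\,dQ,\qquad
\E N(N-1)=\lambda\varepsilon^2\iint\kappa\,dQ\,dQ,\qquad
\E N(N-1)(N-2)=O(\varepsilon^3),
\]
the last because renewal counts in bounded intervals have finite moments. The Bonferroni inequalities give
\[
\pi(G)=\lambda\varepsilon\int x\,dQ-\frac{\lambda\varepsilon^2}2\iint\kappa\,dQ\,dQ+O(\varepsilon^3).
\]
It follows that $\iint\kappa\,dQ_0\,dQ_0\ge\iint\kappa\,dQ_1\,dQ_1$ whenever $Q_0\icv Q_1$ have bounded supports and equal means.

Now take $Q_i=(1-\eta)Det(z)+\eta\nu_i$, where $\nu_0$ is any two-point distribution and $\nu_1$ is degenerate at its mean. Letting $\eta\to0$ gives $\int\kappa(x,z)\,\nu_0(dx)\ge\int\kappa(x,z)\,\nu_1(dx)$. So $\kappa(\cdot,z)$ is convex for every $z>0$.

Let $U(y)=\sum_{k\ge1}\Prob(T_k\le y)$ be the renewal function. For $x\le z$,
\[
\kappa(x,z)=\int_0^x\big[U(y)+U(z-y)\big]\,dy .
\]
By convexity, the integrand agrees almost everywhere on $(0,z)$ with a nondecreasing function. It is also symmetric about $z/2$, so it is almost everywhere constant. Since $U(0+)=0$, the constant is $U(z-)$. Consequently $U(y)+U(y')=U((y+y')-)$ whenever $y$ and $y'$ are positive continuity points of $U$. Taking limits from the left shows that $y\mapsto U(y-)$ is additive on $(0,\infty)$. Being monotone, it is linear.

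If $\phi$ is the Laplace transform of the inter-arrival time, the Laplace--Stieltjes transform of $U$ is $\phi(s)/(1-\phi(s))$. This is now a constant multiple of $1/s$, so the inter-arrival time is exponential. \done

\head{Proof of Proposition 5.}
The value at $Det(m)$ is classical \cite{barrer}, and we recall its derivation. Here \textit{EDF} is \textit{FCFS}. The time needed to empty the system behaves as the content of a dam of capacity $m$. Its stationary law has an atom $p_0$ at zero and density $\lambda p_0e^{-(\mu-\lambda)w}$ on $(0,m)$. Normalizing this law and using $\lambda(1-\alpha)=\mu(1-p_0)$ gives $\alpha=A(\rho,\mu m)$.

The lower bound follows from Proposition~1, since $G\icv Det(m)$. If $G$ is supported on $[0,B]$, then $(1-p)Det(0)+p\,Det(B)\icv G$, because a concave function lies above its chord. Under this two-point distribution, jobs with deadline zero are lost without using the processor. The others form a queue with load $p\rho$ and deadline $B$. Proposition~1 gives the upper bound and both statements about equality. \done

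\section{Verification of counter-examples}

\head{Counter-example 1.}
The gaps of length $2B$ divide the arrivals into bursts of geometric size, and windows from different bursts are disjoint. In a burst of $N$ jobs, the time covered by the windows differs from the largest of the $N$ relative deadlines by at most $N\varepsilon$. The mean of this maximum is $m$ under $Det(m)$. It is strictly greater than $m$ under $G$, since $G$ is non-degenerate and $\Prob(N\ge2)>0$. So $\pi(G)>\pi(Det(m))$ for small $\varepsilon$, and the claim follows from (\ref{cover}). \done

\head{Counter-example 2.}
We begin with the deterministic deadline $m$, and write $\alpha$ for the loss ratio. Jobs are served in order of arrival. Let $W\in[0,m]$ be the stationary remaining work of those jobs present that will be served. An arriving job with service time $X$ is lost, without receiving service, exactly when $W+X>m$. The law of $W$ is known \cite{gs,djsq}, and we derive what we need from it.

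Put $M(w)=\E[e^W;\,W\le w]$. Equating the rates of down-crossings and up-crossings of a level $w\in(0,m)$ shows that $W$ has density $\lambda(e^{-w}-e^{-m})M(w)$ there. Hence $M'(w)=\lambda(1-e^{w-m})M(w)$. Since $\lambda\ge1$, for $0\le s\le m$ we have
\[
\frac{M(m-s)}{M(m)}=\exp\{-\lambda(s-1+e^{-s})\}\le\exp\{1-s-e^{-s}\}.
\]
Poisson arrivals see the stationary law, so $\alpha=\E e^{-(m-W)}=e^{-m}M(m)$. The left side above is thus the conditional probability that $m-W\ge s$, given that the arriving job is lost. By lack of memory, the mean service time of a lost job is
\[
1+\E[m-W\mid\text{loss}]\ \le\ 1+\int_0^\infty\exp\{1-s-e^{-s}\}\,ds\ =\ e .
\]
Work is offered at rate $\lambda$ and done at rate at most $1$. Therefore $\lambda\alpha e\ge\lambda-1=e^{-d}$, which is the first bound in (\ref{edt}).

Now consider $G_B$. Call a job \emph{urgent} if its relative deadline is $d$, and \emph{patient} otherwise. Urgent jobs arrive at rate $1/d$. An urgent job whose service time exceeds $d$ receives no service under \textit{EDT}. Call all other jobs \emph{eligible}. They offer work at rate
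\[
\lambda-\frac1d\,(d+1)e^{-d}=1-\frac{e^{-d}}d<1 .
\]
Let the reference queue be the $M/G/1$ queue that receives the eligible jobs and has no deadlines. It is stable and does not depend on $B$. The real processor works whenever an eligible job is present, so the eligible workload of the real system never exceeds the reference workload.

Consider a busy period $[u,v]$ of the reference queue with $v-u\le B-d$. No eligible job from before $u$ is present in the real system. A patient job that arrives in this period has deadline at least $u+B>v$, and its remaining service time at any time $t\le v$ is at most $v-t$. So it is completed. Urgent jobs arriving in the period have deadlines before $u+B$. They are therefore served in order of arrival, with preemptive priority over patient jobs.

Let $W'$ be the workload of the $M/M/1$ queue that receives all urgent jobs and has no deadlines. During the period under consideration, the eligible urgent workload of the real system is at most $W'$. An urgent job with service time $X$ that arrives in the period is thus completed if $W'+X\le d$.

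It follows that every lost job either arrives in a reference busy period longer than $B-d$, or is urgent and has $W'+X>d$. The second class includes all the ineligible jobs. The long run rate of the first class tends to zero as $B\to\infty$. The stationary sojourn time $W'+X$ is exponential with rate $1-1/d$, so the rate of the second class is $e^{-(d-1)}/d$. Dividing by $\lambda$ gives the second bound in (\ref{edt}). \done

\head{Counter-example 3.}
Let $\varepsilon<1/3$. The gaps of length $2$ divide the arrivals into independent bursts, each of which finds the system empty. The size $N$ of a burst satisfies $\Prob(N>n)=q^n$. Let $K_E$ and $K_F$ be the numbers of jobs admitted from a burst by \textit{EDF-EAC} and \textit{FCFS-EAC}. All admitted jobs are completed, so it suffices to show that $\E K_E<\E K_F$.

Job $k$ of the burst arrives at time $a_k=2(k-1)\varepsilon$. It has service time $X_k$ and deadline $b_k=a_k+1+3\varepsilon\xi_k$, where the $\xi_k$ are independent fair bits. An earlier job has a later deadline than job $k$ only if it is job $k-1$ and $(\xi_{k-1},\xi_k)=(1,0)$. We call this an \emph{inversion} at $k$. In that case $b_{k-1}=b_k+\varepsilon$.

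Suppose that the two policies have made the same decisions on jobs $1,\dots,k-1$. They then have the same workload $W_k$ at time $a_k$. Put $t_k=b_k-a_k-W_k$. The policy \textit{FCFS-EAC} admits job $k$ if and only if $X_k\le t_k$. So does \textit{EDF-EAC}, unless job $k-1$ was admitted and there is an inversion at $k$. In that case, let $r$ be the remaining service time of job $k-1$ under \textit{EDF}. Job $k$ fits if $X_k\le t_k+r$, and job $k-1$ still fits if $X_k\le t_k+\varepsilon$. The first disagreement therefore occurs at $k$ exactly when there is none earlier, job $k-1$ was admitted, there is an inversion at $k$, and
\begin{equation}\label{dis}
t_k<X_k\le t_k+\min(\varepsilon,r).
\end{equation}
Given all the variables other than $X_k$, this has probability at most $\varepsilon$.

Define the \emph{greedy rule} to start with capacity $1$, examine the service times in order, and accept each one that fits in the remaining capacity. Fix $k\ge2$, $N\ge k$, the bits and the $X_j$ with $j\ne k$. Exclude the null event that some of these $X_j$ sum to exactly $1$. For small $\varepsilon$, both policies treat jobs $1,\dots,k-1$ as the greedy rule does.

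Suppose that this rule accepts job $k-1$, leaving capacity $z>0$, and that there is an inversion at $k$. As $\varepsilon\to0$, we have $t_k\to z$, and eventually $r\ge X_{k-1}-2\varepsilon>\varepsilon$. The probability of (\ref{dis}) is thus $\varepsilon e^{-z}+o(\varepsilon)$. On that event, \textit{EDF-EAC} admits job $k$, and its thresholds for all later jobs are $O(N\varepsilon)$. For small $\varepsilon$ it admits none of them. The policy \textit{FCFS-EAC} rejects job $k$, and for small $\varepsilon$ it follows the greedy rule on jobs $k+1,\dots,N$, starting from capacity $z$. If that rule accepts $K'$ of them, then $K_E-K_F=1-K'$.

Since $|K_E-K_F|\le N$ and $\E N^2<\infty$, dominated convergence gives
\[
\lim_{\varepsilon\to0}\frac{\E K_E-\E K_F}{\varepsilon}
=\frac14\sum_{k\ge2}\E\big[e^{-z}(1-K');\ N\ge k,\ \text{the greedy rule accepts job }k-1\big].
\]
Delete job $k$ from the burst in the $k$th term, and use $\Prob(N=n+1)=q\,\Prob(N=n)$. Let $K$ be the number of jobs that the greedy rule accepts from a burst, and let $Z_i\in(0,1)$ be the capacity left after the $i$th acceptance. The limit becomes
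\[
\frac q4\,\E\sum_{i=1}^Ke^{-Z_i}\big(1-(K-i)\big)\ \le\ \frac q4\Big(1-e^{-1}\,\E(K-2)^+\Big).
\]
Here we have used that the term $i=K$ is at most $1$, the term $i=K-1$ is zero, and every earlier term is at most $-e^{-1}$.

On an infinite sequence of exponential service times, the greedy rule accepts infinitely many almost surely, because its remaining capacity stays positive. Hence $\E K\to\infty$ as $q\uparrow1$. For $q$ close to $1$ the limit is negative, so $\E K_E<\E K_F$ for all sufficiently small $\varepsilon$. \done

\end{document}
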